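\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Regret Lower Bounds for the Sampling-based\\ Gittins Index Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling-based Gittins index approximation of Baas, Boucherie and Braaksma has two main parameters: an expansion order $K$ and a number $n$ of inner samples. Very small values work well in their experiments. Limits on these parameters are derived here for the Gaussian bandit with known variance and fixed priors, as the effective horizon $H=1/(1-\gamma)$ grows. The method is analysed with independent inner samples, exact root finding, untruncated rewards, and a simulation horizon between $H$ and $H^2$. For every fixed $K$ and every $n\le H$, the Bayes regret of the resulting policy is asymptotically exactly twice the optimum. For $K=H^{o(1)}$ and $n=H^b$, the asymptotic ratio is at least $1+\alpha^2$, where $\alpha=\max\{1/K,\min(1,2-b)\}$. For $K=2$ the ratio is found exactly for every $b$, and its smallest value is $3/2$. It follows that no choice of $K$ and $n$ with a simulation cost polynomial in $H$ is asymptotically optimal. The best attainable ratio is determined for every budget of $H^p$ paths per evaluation with $p\le 9/2$.
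\end{abstract}

\noindent\textbf{Keywords:} Gittins Index $\cdot$ Multi-Armed Bandits $\cdot$ Optimal Stopping $\cdot$ Nested Simulation $\cdot$ Bayes Regret

\section{Introduction}

A discounted Bayesian bandit with independent arms is solved by always pulling an arm of largest Gittins index (\citet{gittins}). The index is the charge per pull at which a one-armed stopping problem breaks even. \citet{baas} compute it by simulation. They replace the stopping value by the first $K$ terms of the expansion of \citet{cg}, estimate each conditional expectation in these terms from $n$ inner samples, and find the break-even charge by stochastic approximation. They call the result the sampling-based Gittins index approximation (SBGIA), and the associated policy the SBGIAP.

Their guarantees and their experiments are far apart. Their Remark~4 discusses an instance with discount factor $\gamma=0.8$ for which the theory asks for $K\approx 4\cdot10^4$ and $n\approx 8\cdot10^9$, although $K=2$ and $n=1$ already give the required accuracy. All their experiments have $K\le3$ and $n\le5$, and their policy experiment has $K=1$. They suggest that the bounds could be tightened. This raises the question of whether a sharper analysis could justify small $K$ and $n$, at least for standard Bayesian arms.

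Earlier work on the expansion does not settle this. \citet[Theorem~5]{cg} show that their error bound of order $1/K$ is attained, using two-period stopping problems that depend on $K$. The truncated expansion is a martingale dual bound in the sense of \citet{rogers} and \citet{hk}. Inner sampling moves such a bound further from the true value (\citet{ab}), and the rate of this effect in $n$ is studied by \citet{cgl} and \citet{bsd}. These results concern stopping values. They do not show how much an index policy loses. Other bandit policies based on dual bounds are proposed by \citet{min}.

The exact index of a Gaussian arm is well understood (\citet{changlai,yao,lattimore,russo}). Let $H=1/(1-\gamma)$, and let the posterior precision be $\kappa\ll H$. The index then exceeds the posterior mean by a bonus of about $\sqrt{2\log(H/\kappa)/\kappa}$. Rules with this bonus attain the optimal Bayes regret, of order $\log^2H$, to first order (\citet{lai,changlai}).

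This paper analyses the SBGIAP on the Gaussian bandit, one of the two test problems of \citet{baas}, with fixed priors and $H\to\infty$. We take the inner samples to be independent, leave the rewards untruncated, find roots exactly, and use a simulation horizon between $H$ and $H^2$. For fixed $K$ and $n\le H$ we show that the SBGIA has $\log H$ in its bonus where the Gittins index has $\log(H/\kappa)$. This doubles the Bayes regret. Larger $K$ and $n$ can remove only part of the excess at polynomial cost. With $n=H^{b+o(1)}$, the results are as follows.

\begin{center}
\begin{tabular}{lll}\toprule
Order & Inner samples & Asymptotic ratio to the optimal regret\\\midrule
$K=1$ & not used & exactly $2$\\
any fixed $K$ & $b\le1$ & exactly $2$\\
$K=2$ & $1\le b\le3/2$ & exactly $3/2+2(3/2-b)^2$\\
$K=2$ & $3/2\le b\le\infty$ & exactly $3/2$\\
any fixed $K$ & any, including $n=\infty$ & between $1+1/K^2$ and $2$\\
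any $K=H^{o(1)}$ & $1\le b\le2$ & at least $1+(2-b)^2$\\\bottomrule
\end{tabular}
\end{center}

To our knowledge these are the first regret lower bounds for this policy. They hold on a single standard model, which is not adapted to $K$, $n$ or $\gamma$.

Section~\ref{sec:model} describes the bandit. Section~\ref{sec:prelim} recalls the SBGIA and collects Gaussian estimates. Section~\ref{sec:index} proves bias inequalities for general arms and uses them to locate the SBGIA of a Gaussian arm. Section~\ref{sec:regret} derives the regret results, and Section~\ref{sec:disc} discusses them. Longer proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:notation} lists the notation.

\section{The Gaussian bandit}\label{sec:model}

There are $A\ge2$ arms. Arm $a\in[A]=\{1,\dots,A\}$ yields independent $\mathcal N(\theta_a,1)$ outcomes. The means $\theta_a$ are independent with priors $\mathcal N(\mu_a,1/\kappa_a)$, where $\kappa_a\in\mathbb N$. The number of arms and the priors are fixed. A policy $\pi$ that pulls arm $A_t$ at time $t$ has Bayes regret
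\[
\Reg(\pi)=\E_\pi\Big[\sum_{t=0}^\infty\gamma^t\big(\max_a\theta_a-\theta_{A_t}\big)\Big].
\]
The Gittins index policy attains the minimum, denoted $\Reg^*$. We write $H=1/(1-\gamma)$ and $L=\log H$. All limits are taken along a sequence with $H\to\infty$, and $H$ is assumed large. The letter $C$ denotes a constant that may change from line to line.

Consider one arm with posterior mean $\mu$ and precision $\kappa\in\mathbb N$, and put $\sigma=\kappa^{-1/2}$. Let $\mu+X_t$ be the posterior mean after $t$ more pulls, and let $(\F_t)_t$ be the filtration of $X$. For a standard Brownian motion $W$,
\begin{equation}\label{eq:bm}
X_t=W\Big(\frac1\kappa-\frac1{\kappa+t}\Big),\qquad \theta-\mu=X_\infty=W(1/\kappa).
\end{equation}
In particular, the increments of $X$ are independent with standard deviation at most $1/\kappa$, and
\begin{equation}\label{eq:tail}
\Prob\Big(\sup_{u\ge t}X_u-X_t\ge s\sigma\,\Big|\,\F_t\Big)\le e^{-s^2/2}\qquad(s\ge0).
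\end{equation}
If each pull is charged $\mu+\lambda$, the net cost of $t$ pulls is
\begin{equation}\label{eq:Z}
Z_t=\sum_{u=0}^{t-1}\gamma^u(\lambda-X_u),\qquad\text{so that }Z_1=\lambda.
\end{equation}
For a horizon $N$, let $f(\lambda)=\inf_\tau\E[Z_\tau]$, where $\tau$ ranges over stopping times with values in $[N]$. The function $f$ is strictly increasing, and its root is denoted $\beta_N(\kappa)$. The Gittins index is $\mu+\beta(\kappa)$, where $\beta=\beta_\infty\ge\beta_N\ge0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The sampling-based approximation}\label{sec:sbgia}

The estimator of \citet[Section~3.2]{baas} is defined by
\begin{equation}\label{eq:rec}
\hat Z^{(1)}_t=Z_t,\qquad m_k=\min_{t\in[N]}\hat Z^{(k)}_t,\qquad \hat Z^{(k+1)}_t=\hat Z^{(k)}_t-\hat M^{(k)}_t .
\end{equation}
Here $\hat M^{(k)}_t$ is the average of $n$ draws from the conditional law of $m_k$ given $\F_t$. A draw is made by simulating a new continuation of the path from time $t$ and applying the recursion to it. Given $\F_N$, all draws are independent, also across $k$ and $t$, as with the independent simulator calls of \citet{cg}. Put
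\[
M^{(k)}_t=\E[m_k\mid\F_t],\qquad \xi^{(k)}_t=\hat M^{(k)}_t-M^{(k)}_t,\qquad \tilde f(\lambda)=\sum_{k=1}^K\E[m_k].
\]
We allow $n=\infty$, which means $\hat M^{(k)}_t=M^{(k)}_t$. For finite $n$, one evaluation of $m_K$ takes $(1+Nn)^{K-1}$ calls to the path simulator.

The stochastic approximation step of the SBGIA searches for a root of $\tilde f$. We take this search to be exact. The function $\tilde f$ is continuous but is not known to be monotone, so our results cover all of its roots. By an \emph{SBGIAP} we mean any policy that, at each time, selects a root $\lambda$ for each arm and pulls an arm with the largest value of $\mu+\lambda$. \citet{baas} also confine the rewards to an interval and project the estimator accordingly. We take that interval to be $\mathbb R$.

The parameters may depend on $H$ as follows.

\begin{assumption}\label{ass}
The horizon satisfies $H\le N\le H^2$, and $(\log n)/L\to b\in[0,\infty]$. Either $K$ is fixed, or $K\to\infty$ with $K=H^{o(1)}$.
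\end{assumption}

Reading $1/K$ as $0$ when $K\to\infty$, define
\begin{equation}\label{eq:alpha}
\alpha=\max\{1/K,\ \min(1,2-b)\}\in[0,1].
\end{equation}

\subsection{Gaussian estimates}

The first lemma bounds the exact bonus from below. Bounds of this kind are known (\citet{changlai,lattimore}). We prove the form that we need, which is uniform in $\kappa$.

\begin{lemma}\label{lem:gittins}
There is an absolute constant $C$ such that, for $N\ge H$, $\kappa\in\mathbb N$ and $\lambda\ge\beta_N(\kappa)$, the number $z=\lambda\sqrt\kappa$ satisfies
\begin{equation}\label{eq:U}
\frac H\kappa\,\frac{e^{-z^2/2}}{(1+z)^3}\le C\Big(\frac1\kappa+\frac1{\sqrt{1+z}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We evaluate the rule that stops once the charge is $z+1$ posterior standard deviations above the posterior mean. The calculation is in Appendix~\ref{app:proofs}.
\end{proof}

Treating $z\ge2\sqrt L$ and $z<2\sqrt L$ separately, we see that \eqref{eq:U} implies
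\begin{equation}\label{eq:U2}
z^2\ge2\log(H/\kappa)-C\log L .
\end{equation}

We next introduce the gain from hindsight, its conditional mean, and the event that hindsight recommends continuing to the end:
\begin{equation}\label{eq:G}
G=Z_1-\min_{t\in[N]}Z_t,\qquad h_t=\E[G\mid\F_t],\qquad \Gamma=\Big\{Z_N=\min_{t\in[N]}Z_t\Big\}.
\end{equation}
By \eqref{eq:Z}, $0\le G\le H(\sup_uX_u-\lambda)^+$ and $\Gamma\subset\{\sup_uX_u\ge\lambda\}$. As a function of any one increment of $X$, with the other increments held fixed, $G$ is nondecreasing and $H$-Lipschitz.

We will work along sequences of $(H,\kappa,\lambda)$ with
\begin{equation}\label{eq:regime}
\lambda>0,\qquad \frac{\log\kappa}L\to x\in(0,1),\qquad \frac{\kappa\lambda^2}{2L}\to y\in(0,\infty).
\end{equation}
Along such a sequence, $\lambda/\sigma\to\infty$ and $\lambda=\sigma H^{o(1)}$. Call a history of length $t\le\sqrt\kappa$ \emph{typical} if $\max_{u\le t}|X_u|\le\sigma$. By \eqref{eq:bm}, it fails to be typical with probability at most $2e^{-\sqrt\kappa/2}$. The next lemma shows that the gain from hindsight is rare and large.

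\begin{lemma}\label{lem:rare}
Let $N\ge H$. Under \eqref{eq:regime}, uniformly over $0\le t\le\sqrt\kappa$ and over typical histories,
\begin{gather}
\Prob\big(\sup\nolimits_uX_u\ge\lambda-\sigma\mid\F_t\big)\le H^{-y+o(1)},\qquad h_t\le\sigma H^{1-y+o(1)},\label{eq:rareup}\\
\Prob\big(\Gamma\cap\{G\ge\sigma H/4\}\mid\F_t\big)\ge H^{-y-o(1)}.\label{eq:rarelow}
\end{gather}
\end{lemma}

\begin{proof}
Both bounds in \eqref{eq:rareup} follow from \eqref{eq:tail}, since $\exp(-(\lambda/\sigma-2)^2/2)=H^{-y+o(1)}$.

For \eqref{eq:rarelow}, put $t_0=\lceil\kappa L\rceil$, so that $t_0L=o(H)$. The increment $X_{t_0}-X_t$ has variance $(1-o(1))\sigma^2$. Hence $X_{t_0}\ge\lambda+2\sigma$ has conditional probability at least $H^{-y-o(1)}$. The variance remaining after $t_0$ is at most $\sigma^2/L$. Given the previous event, we therefore have $\inf_{u\ge t_0}X_u\ge\lambda+\sigma$ with probability $1-o(1)$. Discard the event $\{\sup_u|X_u|>L\sigma\}$, whose probability given $\F_t$ is at most $2e^{-(L-1)^2/2}$.

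On the event that remains, $|Z_u|\le2t_0L\sigma=o(\sigma H)$ for $u\le t_0$. After $t_0$ the process $Z$ decreases, and
\[
Z_N\le Z_{t_0}-\sigma H(\gamma^{t_0}-\gamma^N)\le Z_{t_0}-\sigma H/2 .
\]
Thus $\Gamma$ occurs and $G\ge\sigma H/4$.
\end{proof}

Finally, write $\|U\|_r=(\E|U|^r)^{1/r}$. A maximum of $N\le H^2$ variables satisfies $\|\max_t|U_t|\|_L\le e^2\max_t\|U_t\|_L$. Each draw in $\hat M^{(k)}_t$ has the same unconditional law as $m_k$, and $|m_{k+1}-m_k|\le\max_t|\hat M^{(k)}_t|$. Consequently,
\begin{equation}\label{eq:mom}
\big\|\max\nolimits_t|\hat M^{(k)}_t|\big\|_L\le e^2\|m_k\|_L,\qquad
\|m_{k+1}\|_L\le9\|m_k\|_L,\qquad \E|m_{k+1}|\le(N+1)\E|m_k|.
\end{equation}

\section{Bias of the index approximation}\label{sec:index}

Section~\ref{sec:general} identifies the sources of bias for an arbitrary arm. Section~\ref{sec:roots} evaluates them for the Gaussian arm and gives upper bounds on the roots.

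\subsection{Bias inequalities for general arms}\label{sec:general}

The following theorem uses only that $N\ge2$, that $Z_1$ is deterministic, and that each $Z_t$ is integrable and $\F_{t-1}$-measurable. Define
\[
Q=\Prob(\Gamma\mid\F_1),\qquad \eta=\E\Big[\sum_{k<K}\max_t|\xi^{(k)}_t|\,\Big|\,\F_N\Big].
\]

\begin{theorem}[{\sc Bias inequalities}]\label{thm:bias}
For every $K$ and $n$ we have $\tilde f\le f$. Moreover,
\begin{align}
\tilde f&\le\tfrac12\E[Z_1+Z_2]-\tfrac14\E|\xi^{(1)}_1| &&\text{if }K\ge2,\label{eq:noise}\\
\tilde f&\le\tfrac12\E[Z_1+Z_2]-\tfrac14\E|h_2-h_1| &&\text{if }K=2,\label{eq:two}\\
\tilde f&\le Z_1-\E[Q^{K-1}h_1]+K^2\,\E[\eta\,\ind_\Gamma] &&\text{for all }K.\label{eq:depth}
\end{align}
\end{theorem}

\begin{proof}
We have $\tilde f=\E[\min_tY_t]$, where
\[
Y_t=Z_t-\sum_{k<K}\big(M^{(k)}_t-\E[m_k]\big)-\sum_{k<K}\xi^{(k)}_t .
\]
The first sum is a martingale with mean zero, and the second has mean zero given $\F_N$. Hence $\E[Y_\tau]=\E[Z_\tau]$ for every stopping time $\tau$, which gives $\tilde f\le f$. Keeping only the first two times in the minimum gives
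\[
\tilde f\le\tfrac12\E[Z_1+Z_2]-\tfrac12\E|Y_2-Y_1| .
\]
If $\E[U\mid V]=0$, then $\E|U+V|\ge\E|V|$, and therefore $\E|U+V|\ge\frac12\E|U|$. The variable $U=\xi^{(1)}_1$ has mean zero given $\F_N$ and all other draws, so \eqref{eq:noise} follows. For $K=2$, conditioning on $\F_N$ gives
\[
\E|Y_2-Y_1|\ge\E|(Z_2-Z_1)+(h_2-h_1)|.
\]
The choice $U=h_2-h_1$ now yields \eqref{eq:two}.

For \eqref{eq:depth}, let $\bar Z^{(k)}_t=Z_t-\sum_{j<k}M^{(j)}_t$ and $\bar m_k=\E[m_k\mid\F_N]$. Jensen's inequality and the definition of $\eta$ give
\[
\min_t\bar Z^{(k)}_t-\eta\le\bar m_k\le\min_t\bar Z^{(k)}_t\qquad(k\le K).
\]
It follows that $\bar Z^{(k+1)}_t=\E[\bar Z^{(k)}_t-\bar m_k\mid\F_t]\ge0$, and hence that $\bar m_k\ge-\eta$ for $2\le k\le K$. On $\Gamma$ we have $\bar Z^{(2)}_N=0$. Since $\bar Z^{(k+1)}_N=\bar Z^{(k)}_N-\bar m_k$, we obtain
\[
\bar m_k\le\bar Z^{(k)}_N\le K\eta\quad\text{on }\Gamma\qquad(2\le k\le K).
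\]
The variable $\bar Z^{(k)}_1-\bar m_k$ is nonnegative, so for these $k$,
\[
\bar Z^{(k+1)}_1\ge\E\big[(\bar Z^{(k)}_1-\bar m_k)\ind_\Gamma\mid\F_1\big]\ge Q\,\bar Z^{(k)}_1-K\,\E[\eta\ind_\Gamma\mid\F_1].
\]
Iterate this inequality from $\bar Z^{(2)}_1=h_1$, and use $\E[\bar Z^{(K+1)}_1]=Z_1-\tilde f$.
\end{proof}

The bound $\tilde f\le f$ is the usual duality argument (\citet{hk,ab}). It accounts for the overestimation that \citet{baas} observe at small $n$. Inequality \eqref{eq:noise} says that later terms of the expansion cannot cancel the first layer of sampling noise. Inequality \eqref{eq:depth} says that, up to noise, each further term leaves at least a fraction $Q$ of the remaining hindsight gain. The same geometric decay underlies the two-period example of \citet{cg}.

\subsection{Location of the roots}\label{sec:roots}

\begin{definition}[Bonus rule and profile]\label{def:profile}
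A bonus rule assigns a nonempty set $\mathcal B(\kappa)\subset[0,\infty)$ to each $H$ and $\kappa\in\mathbb N$. A continuous function $g:[0,1]\to[0,\infty)$ is a lower profile of the rule if
\[
\liminf\frac{\kappa\lambda^2}{2L}\ge g(x)
\]
along every sequence with $(\log\kappa)/L\to x\in(0,1)$ and $\lambda\in\mathcal B(\kappa)$. It is an upper profile if the limit superior is at most $g(x)$ along every such sequence.
\end{definition}

By compactness, these bounds hold uniformly over $H^\epsilon\le\kappa\le H^{1-\epsilon}$ for each $\epsilon>0$. By \eqref{eq:U2}, the Gittins bonus has lower profile $1-x$. For the SBGIA, $\mathcal B(\kappa)$ is the set of roots of $\tilde f$.

\begin{lemma}\label{lem:crude}
Under Assumption~\ref{ass}, $\tilde f$ has a root for every $\kappa$, and all its roots lie in $[\beta_N(\kappa),\sqrt{6KL/\kappa}\,]$.
\end{lemma}

\begin{proof}
For $\lambda<\beta_N(\kappa)$ we have $\tilde f\le f<0$. Let $\hat G_t=Z_1-\hat M^{(1)}_t$, which is an average of draws of $G$ given $\F_t$. Every draw of $m_1$ given $\F_t$ is at most $Z_t$. Hence
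\begin{equation}\label{eq:second}
\hat Z^{(2)}_t=Z_t-Z_1+\hat G_t\ge0,\qquad 0\le m_2\le\hat G_1 .
\end{equation}
Together with $m_1=\lambda-G$ and \eqref{eq:mom}, this gives $\tilde f\ge\lambda-(N+2)^{K-1}\E[G]$. For $z=\lambda/\sigma\ge1$, \eqref{eq:tail} gives $\E[G]\le\sigma He^{-z^2/2}$. Thus $\tilde f\ge\sigma(z-H^{3K-2}e^{-z^2/2})$, which is positive when $z^2\ge6KL$. A root exists by continuity.
\end{proof}

\begin{theorem}[{\sc Lower bound on every root}]\label{thm:lower}
Under Assumption~\ref{ass}, the SBGIA has lower profile $\max(1-x,\alpha)$. If $K=2$, it has lower profile $\max(1-x/2,\alpha)$.
\end{theorem}

\begin{proof}
Suppose that, along a sequence of roots, $(\log\kappa)/L\to x\in(0,1)$ and $\kappa\lambda^2/(2L)$ tends to a limit $y$ below the stated profile. Lemmas~\ref{lem:gittins} and~\ref{lem:crude} and \eqref{eq:U2} give $y\ge1-x>0$, so \eqref{eq:regime} holds. One of the three cases below applies. In each case we show that $\tilde f(\lambda)<0$ eventually, which is a contradiction. Note that $Z_1$ and $\E[Z_2]$ are both $\sigma H^{o(1)}$.

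\emph{Case 1: $K\ge2$ and $y<\min(1,2-b)$.} Here $n$ is eventually finite. Condition on a typical history of length one, and let $G_i,G_i'$, $i\in[n]$, be independent draws of $G$. By Lemma~\ref{lem:rare}, $G_i'=0$ with probability $1-o(1)$. The same lemma then shows that the probability $q$ of $|G_i-G_i'|\ge\sigma H/4$ is at least $H^{-y-o(1)}$. Let $S\sim\mathrm{Bin}(n,q)$ count the pairs for which this happens. H\"older's inequality gives
\[
\E\sqrt S\ge\frac{(\E S)^{3/2}}{(\E S^2)^{1/2}}\ge\frac{nq}{\sqrt{1+nq}} .
\]
By symmetrization and Khintchine's inequality,
\[
2\,\E|\xi^{(1)}_1|\ge\frac1n\E\Big|\sum_i(G_i-G_i')\Big|\ge\frac{\sigma H}{4\sqrt2\,n}\,\E\sqrt S\ge\sigma H^{1-\max\{y,\,(y+b)/2\}-o(1)} .
\]
The exponent has a positive limit, and the history is typical with probability $1-o(1)$. Hence \eqref{eq:noise} gives $\tilde f<0$.

\emph{Case 2: $K$ is fixed, $y<1/K$, and Case~1 does not apply.} Lemma~\ref{lem:rare} gives
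\[
\E[Q^{K-1}h_1]\ge\sigma H^{1-Ky-o(1)},
\]
and $1-Ky>0$. By \eqref{eq:depth}, it suffices to show that $\E[\eta\ind_\Gamma]\le\sigma H^{o(1)}$. If $K=1$ or $n=\infty$, then $\eta=0$. Otherwise $y\ge2-b$, so $n\ge H^{2-y-o(1)}$. By \eqref{eq:tail} and \eqref{eq:mom}, $\|m_k\|_L\le\sigma H^{1+o(1)}$ for $k\le K$. Burkholder's inequality gives $\|\xi^{(k)}_t\|_L\le CL\|m_k\|_L/\sqrt n$, so that $\|\eta\|_2\le\sigma H^{1+o(1)}/\sqrt n$. Finally, by \eqref{eq:rareup},
\[
\E[\eta\ind_\Gamma]\le\|\eta\|_2\,\Prob(\Gamma)^{1/2}\le\sigma H^{1-(2-y)/2-y/2+o(1)}=\sigma H^{o(1)} .
\]

\emph{Case 3: $K=2$ and $y<1-x/2$.} Condition on a typical history of length one. Then $h_2$ is a nondecreasing function $v(w)$ of the increment $w=X_2-X_1$, whose standard deviation is $s=(1+o(1))/\kappa$. Raising $w$ from $0$ to $s$, with the later increments fixed, lowers $Z_N$ by at least $sH/2$. It therefore raises $G$ by at least $sH/2$ whenever $\Gamma$ holds at $w=0$. The history with $w=0$ is typical, so \eqref{eq:rarelow} gives
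\[
v(s)-v(0)\ge\tfrac12sH^{1-y-o(1)}=\sigma H^{1-y-x/2-o(1)} .
\]
The events $\{w\le0\}$ and $\{w\ge s\}$ each have probability at least $1/7$. Hence $\E[|h_2-h_1|\mid\F_1]\ge(v(s)-v(0))/7$, and \eqref{eq:two} gives $\tilde f<0$.
\end{proof}

The next theorem shows that Theorem~\ref{thm:lower} is sharp when $K=2$, and when $K$ is fixed and $\alpha=1$.

\begin{theorem}[{\sc Upper bound on every root}]\label{thm:upper}
Under Assumption~\ref{ass} with $K$ fixed, the SBGIA has upper profile $1$. If $K=2$, it has upper profile $\max(1-x/2,\alpha)$.
\end{theorem}

\begin{proof}
We give the idea here and the details in Appendix~\ref{app:proofs}. When $y>1$, the mean hindsight gain and all later terms are negligible compared with the first charge $\lambda$. When $K=2$ and $y$ exceeds the stated profile, the sampling noise and the early decrements of $h_t$ are small compared with the cost of one pull. The corrected process is then essentially minimized at time one.
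\end{proof}

\section{Application to the Bayesian multi-armed bandit}\label{sec:regret}

\subsection{From profiles to regret}

A policy \emph{follows} a bonus rule if, at each time, it selects a bonus from $\mathcal B(\kappa)$ for each arm and pulls an arm that maximizes posterior mean plus bonus. Let $B_-(\kappa)$ and $B_+(\kappa)$ be the infimum and supremum of $\mathcal B(\kappa)$. Let $p_a$ be the density of $\Delta_a=\max_{j\ne a}\theta_j-\theta_a$. It is bounded, continuous and positive. Put $c_0=\sum_ap_a(0)$.

The next theorem adapts the Bayes risk calculation of \citet{lai} to a general profile. It needs no monotonicity of the bonus in $\kappa$.

\begin{theorem}[{\sc Regret of a bonus rule}]\label{thm:rule}
Suppose that all bonuses of a rule satisfy \eqref{eq:U} with a common constant, and let $\pi$ follow the rule.
\begin{itemize}
\item[(a)] If $\sup_\kappa\kappa B_+(\kappa)^2\le H^{o(1)}$ and $g$ is a lower profile, then $\liminf\Reg(\pi)/L^2\ge c_0\int_0^1g(x)\,dx$.
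\item[(b)] If $\sup_\kappa\kappa B_+(\kappa)^2=O(L)$ and $g$ is an upper profile, then $\limsup\Reg(\pi)/L^2\le c_0\int_0^1g(x)\,dx$.
\end{itemize}
\end{theorem}

\begin{proof}
An arm with gap $\Delta=H^{-x/2}$ is pulled about $2g(x)L/\Delta^2$ times, and we integrate over $\Delta$. Condition \eqref{eq:U} makes the loss from underestimating the best arm negligible. Appendix~\ref{app:proofs} contains the argument.
\end{proof}

Theorem~\ref{thm:rule} recovers the classical first-order formula (compare \citet{lai,changlai})
\begin{equation}\label{eq:opt}
\Reg^*=\big(\tfrac12+o(1)\big)\,c_0L^2 .
\end{equation}
Indeed, $\E[Z_\tau]\ge\lambda-H\,\E[(X_\infty-\lambda)^+]$ for every stopping time $\tau\ge1$, so $\kappa\beta(\kappa)^2\le2L$. Part~(a) therefore applies to the Gittins policy with $g(x)=1-x$. The explicit bonus $\sqrt{2\max\{\log(H/\kappa),0\}/\kappa}$ satisfies \eqref{eq:U}, and part~(b) applies to it with the same $g$.

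\subsection{Regret of the SBGIAP}

\begin{theorem}[{\sc Regret of the SBGIAP}]\label{thm:main}
Consider the Gaussian bandit of Section~\ref{sec:model}. Let Assumption~\ref{ass} hold, let $\alpha$ be given by \eqref{eq:alpha}, and let $\pi$ be any SBGIAP as defined in Section~\ref{sec:sbgia}. Then
\[
\liminf\frac{\Reg(\pi)}{\Reg^*}\ge1+\alpha^2 .
\]
If $K$ is fixed, then $\limsup\Reg(\pi)/\Reg^*\le2$. In particular, the ratio tends to $2$ if $K=1$, or if $K$ is fixed and $b\le1$. If $K=2$, then for every $b\in[0,\infty]$,
\[
\lim\frac{\Reg(\pi)}{\Reg^*}=\frac32+2\Big(\alpha-\frac12\Big)^2 .
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:gittins} and~\ref{lem:crude}, every root satisfies \eqref{eq:U} and $\kappa\lambda^2\le6KL$. Hence Theorem~\ref{thm:rule}(a) applies, and Theorem~\ref{thm:rule}(b) applies when $K$ is fixed. Insert the profiles of Theorems~\ref{thm:lower} and~\ref{thm:upper}, divide by \eqref{eq:opt}, and use
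\[
2\int_0^1\max(1-x,\alpha)\,dx=1+\alpha^2,\qquad
2\int_0^1\max\Big(1-\frac x2,\alpha\Big)dx=2\alpha+2(1-\alpha)^2 .
\]
The second identity holds for $\alpha\in[\frac12,1]$, and its right-hand side equals $\frac32+2(\alpha-\frac12)^2$.
\end{proof}

Under Assumption~\ref{ass}, asymptotic optimality thus requires both $K\to\infty$ and $n\ge H^{2-o(1)}$. We can also optimize over all parameter choices of a given cost.

\begin{corollary}[{\sc Best ratio for a simulation budget}]\label{cor:budget}
Fix $p\ge0$. Suppose that $H\le N\le H^2$ and that one evaluation uses $(1+Nn)^{K-1}\le H^{p+o(1)}$ paths. Then every SBGIAP for the Gaussian bandit satisfies
\[
\liminf\frac{\Reg(\pi)}{\Reg^*}\ge1+\frac4{(p+2)^2} .
\]
For $p\le9/2$, the smallest value of this limit inferior over all such choices of $K,n,N$ is
\[
\begin{cases}
2,&0\le p\le2,\\[2pt]
\frac32+2\big(\frac52-p\big)^2,&2\le p\le\frac52,\\[2pt]
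\frac32,&\frac52\le p\le\frac92 .
\end{cases}
\]
\end{corollary}

\begin{proof}
The budget bounds $K$. After passing to a subsequence, we may assume that $K$ is fixed and that $b$ exists. If $\alpha=1$, the ratio tends to $2$, and this case is always available through $K=1$. If $\alpha<1$, then $K\ge2$, $b>1$ and $(K-1)(1+b)\le p$. Hence $K<1+p/2$ and $\alpha\ge2/(p+2)$, which proves the first claim.

For $p\le9/2$, the case $\alpha<1$ requires either $K=2$ and $p>2$, or $K=3$ and $p>4$. If $K=2$, then $\alpha\ge\max(1/2,3-p)$, with equality for $N=\lceil H\rceil$ and $n=\lceil H^{p-1}\rceil$. Theorem~\ref{thm:main} gives the stated values. If $K=3$, then $b\le5/4$ and $\alpha\ge3/4$, so the limit inferior is at least $25/16>3/2$.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

The accuracy that \citet{baas} find for small $K$ and $n$ at $\gamma=0.8$ does not extend uniformly in the discount factor, even for Gaussian arms. The break-even equation compares the cost of one pull with a hindsight gain that can last for $H$ pulls. Its root is therefore decided by paths of polynomially small probability. A small inner sample rarely sees these paths, and a fixed number of exact correction terms does not fully remove their effect.

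The loss should be read on the right scale. When $\alpha>0$, the SBGIAP of Theorem~\ref{thm:main} earns at least $(c_0\alpha^2/2-o(1))\log^2H$ less discounted reward than the Gittins policy. It is therefore eventually not $\epsilon$-optimal, for any fixed $\epsilon$, in the sense of \citet[Theorem~6]{baas}. The loss is still small compared with $H$. Our results are asymptotic and do not contradict their experiments. They concern the estimator \eqref{eq:rec}, and do not cover other simulation methods or variants that use importance sampling or common random numbers.

For $K\ge3$ and $b>1$ we have not determined the exact ratio. With exact conditional expectations the ratios for $K=1$ and $K=2$ are $2$ and $3/2$. We conjecture that the general value is $1+1/K$, whereas the lower bound proved here is $1+1/K^2$. Theorem~\ref{thm:bias} holds for general arms, so it may also be useful for Bernoulli outcomes and other exponential families.

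\appendix

\section{Proofs of theorems}\label{app:proofs}

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Let $\psi(z)=\int_0^\infty u\,\phi(z+u)\,du$.

\begin{proof}[Proof of Lemma~\ref{lem:gittins}]
First let $z\ge4$, and put $\sigma_t=(\kappa+t)^{-1/2}$. Let $\tau$ be the first $t\ge1$ with $\lambda-X_t\ge(z+1)\sigma_t$. Since $\lambda\ge\beta_N(\kappa)$, we have $\E[Z_{\tau\wedge N}]\ge0$. Using $X_t=\E[X_\infty\mid\F_t]$ and $\sum_{t<N}\gamma^t\ge H/2$, we obtain
\begin{equation}\label{eq:balance}
\frac H2\,\E\big[(X_\infty-\lambda)^+;\,\tau=\infty\big]\le\sum_{t\ge0}\gamma^t\,\E\big[(\lambda-X_\infty)^+;\,\tau>t\big].
\end{equation}
We have $\E[(X_\infty-\lambda)^+]=\sigma\psi(z)$. Conditioning on $\F_\tau$ gives
\[
\E[(X_\infty-\lambda)^+;\,\tau<\infty]\le\sigma\psi(z+1)\le e^{-1/2}\sigma\psi(z).
\]
The left-hand side of \eqref{eq:balance} is therefore at least $\sigma H\phi(z)/(Cz^2)$.

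On $\{\tau>t\}$ we have $\E[(\lambda-X_\infty)^+\mid\F_t]\le(z+2)\sigma_t$. Put $r=\sigma_t/\sigma$. Whenever $z\ge(z+1)r$,
\[
\Prob(\tau>t)\le\Prob\big(X_t>\lambda-(z+1)\sigma_t\big)\le\bar\Phi\big(z-(z+1)r\big).
\]
We split the times into three ranges.
\begin{itemize}
\item At most $1+C\kappa/\sqrt z$ times have $r>1-z^{-1/2}$.
\item At most $\kappa z^4$ times have $z^{-2}\le r\le1-z^{-1/2}$. Their probabilities $\Prob(\tau>t)$ sum to at most $\kappa z^4\bar\Phi(\sqrt z-1)\le C\kappa/\sqrt z$.
\item For $r<z^{-2}$ we have $\Prob(\tau>t)\le\bar\Phi(z-2/z)\le C\phi(z)/z$.
\end{itemize}
In the first two ranges use $\sigma_t\le\sigma$, and in the third use $\sum_t\gamma^t\sigma_t\le C\sqrt H$. Dividing \eqref{eq:balance} by $\sigma$ gives
\[
\frac{H\phi(z)}{z^2}\le C\big(z+\kappa\sqrt z\big)+C\sqrt{H\kappa}\,\phi(z).
\]
If the first summand on the right is the larger, division by $\kappa z$ gives \eqref{eq:U}. Otherwise $H/\kappa\le Cz^4$, and \eqref{eq:U} follows from $z\phi(z)\le C/\sqrt z$.

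If $z<4$, apply the case just proved to the larger charge $4\sigma$. This gives $H/\kappa\le C$, which implies \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:crude}, $\kappa\lambda^2/(2L)$ is bounded over all roots. It therefore suffices to show that $\tilde f(\lambda)=\lambda-o(\sigma)$ under \eqref{eq:regime} whenever $y$ exceeds the stated profile. Constants may depend on $K$.

\medskip\noindent\emph{Part 1: $K$ is fixed and $y>1$.}
By \eqref{eq:rareup}, there is $\delta\in(0,1/2)$ such that $h_t\le\sigma H^{-\delta}$ on typical histories. In particular, $\E[G]\le\sigma H^{-\delta}$. Since $m_1=\lambda-G$, it remains to show that $\E|m_k|=o(\sigma)$ for $2\le k\le K$.

Let $J=\lceil L^3\rceil$, and condition on a path that is typical up to time $J$. The variables $\hat G_1,\dots,\hat G_J$ are then independent. By Markov's inequality, each exceeds $\sigma$ with probability at most $1/2$. Hence \eqref{eq:second} gives
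\[
m_2\le J(\lambda+\sigma)+\sigma\le L^4\sigma
\]
outside an event of probability at most $2^{1-J}$. On that event we use $m_2\le\hat G_1$ and $\|\hat G_1\|_{2L}\le\|G\|_{2L}\le\sigma H^{1+o(1)}$. The Cauchy--Schwarz inequality yields $\|m_2\|_L\le2L^4\sigma$.

For $2\le k\le K$ write $\hat Z^{(k)}_t=\hat Z^{(2)}_t-R^{(k)}_t$, where $R^{(k)}_t=\sum_{2\le j<k}\hat M^{(j)}_t$. Let $R^*=\max_{k,t}|R^{(k)}_t|$. By \eqref{eq:mom}, $\|R^*\|_L\le CL^4\sigma$. The event
\[
E=\{R^*>L^5\sigma\}\cup\{\sup\nolimits_uX_u\ge\lambda-\sigma\}
\]
therefore has probability at most $(C/L)^L+H^{-y+o(1)}\le1/H$.

Let $J'=\lceil2L^5\rceil$. Outside $E$, for $t>J'$ we have $\hat Z^{(2)}_t\ge Z_t-Z_1\ge L^5\sigma$, and hence $\hat Z^{(k)}_t\ge0$. On every outcome, \eqref{eq:second} gives $\hat Z^{(k)}_t\ge-|R^{(k)}_t|$ and $m_k\le\hat G_1+|R^{(k)}_1|$. Thus
\[
|m_k|\le\hat G_1+\sum_{t\le J'}|R^{(k)}_t|+R^*\ind_E .
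\]
Taking expectations gives
\[
\E|m_k|\le\sigma H^{-\delta}+J'\sum_{2\le j<k}\E|m_j|+\sigma H^{-1/2+o(1)} .
\]
By induction on $k$, $\E|m_k|\le\sigma H^{-\delta+o(1)}$, as required.

\medskip\noindent\emph{Part 2: $K=2$ and $\max(1-x/2,\alpha)<y\le1$.}
These conditions imply $y>1/2$, $y+b>2$ and $b>1$. Put $U_t=Z_t-Z_1+h_t\ge0$, so that $\hat Z^{(2)}_t=U_t-\xi^{(1)}_t$. Since $\E[\hat Z^{(2)}_1]=\E[G]$,
\begin{equation}\label{eq:split}
0\le\lambda-\tilde f=\E[\hat Z^{(2)}_1-m_2]\le\E\big[U_1-\min\nolimits_tU_t\big]+2\,\E\big[\max\nolimits_t|\xi^{(1)}_t|\big].
\end{equation}

We first bound the last term, which vanishes if $n=\infty$. Split each draw of $G$ into $\min(G,\sigma HL)$ and the excess. By \eqref{eq:tail}, the excesses contribute at most $2N\sigma He^{-L^2/2}=o(\sigma)$ to the expected maximum. The bounded parts have conditional variance at most $\sigma HLh^*$, where $h^*=\max_th_t$. Apply Bernstein's inequality given $\F_N$, with a union bound over the $N\le H^2$ times. The bounded parts then contribute at most
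\[
C\,\E\sqrt{\sigma HL^2h^*/n}+C\sigma HL^2/n .
\]
Doob's inequality gives $\Prob(h^*\ge s)\le\E[G]/s$, and hence $\E\sqrt{h^*}\le2\sqrt{\E[G]}$. By \eqref{eq:rareup}, the last display is at most $\sigma H^{o(1)}(H^{1-y/2}/\sqrt n+H/n)=o(\sigma)$.

For the first term of \eqref{eq:split}, let $t_1=\lceil\sqrt\kappa/L^2\rceil$ and
\[
E'=\{\sup\nolimits_uX_u<\lambda-\sigma\}\cap\{|X_t-X_{t-1}|\le L/\kappa\text{ for all }t\le t_1\}.
\]
The complement of $E'$ has probability at most $H^{-y+o(1)}$. On $E'$, all histories up to time $t_1$ are typical, and $Z_t-Z_{t-1}\ge\gamma^{t-1}\sigma$ for all $t$.

Fix $2\le t\le t_1$ and a history up to time $t$ that is compatible with $E'$. Let $w=X_t-X_{t-1}$. Draw a new increment $w'$ in place of $w$, and use common later increments. The monotonicity and Lipschitz property of $G$ give
\[
G(w')-G(w)\le H(w'-w)^+\,\ind(G(w')>0).
\]
Also $(w'-w)^+\le2L/\kappa+(w'-L/\kappa)^+$. Averaging over $w'$ and the later increments, and using \eqref{eq:rareup}, we find
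\[
h_{t-1}-h_t\le\frac H\kappa\big(2LH^{-y+o(1)}+e^{-L^2/2}\big)=\sigma H^{1-y-x/2+o(1)}=o(\sigma),
\]
uniformly in $t$. Hence, on $E'$, the process $U$ increases up to time $t_1$. For $t\ge t_1$ we have, on $E'$,
\[
U_t\ge Z_{t_1}-Z_1\ge\sigma H^{x/2-o(1)}\ge h_1=U_1,
\]
because $1-y<x/2$. So $U_1-\min_tU_t$ vanishes on $E'$, and it is always at most $h_1$. Its mean is therefore at most
\[
\sigma H^{1-y+o(1)}H^{-y+o(1)}+\E[G;\,|X_1|>\sigma].
\]
The first summand is $o(\sigma)$ because $y>1/2$. The second is $o(\sigma)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Draw the whole outcome sequence of each arm in advance. For $\kappa\ge\kappa_a$, let $e_a(\kappa)$ be the posterior mean of arm $a$ at precision $\kappa$, minus $\theta_a$. With $T_a=\sum_t\gamma^t\ind(A_t=a)$, we have $\Reg(\pi)=\sum_a\E[\Delta_a^+T_a]$.

\medskip\noindent\emph{Part (a).}
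Fix an arm $a$, the means $(\theta_j)_{j\ne a}$, a number $x\in(0,1)$ with $g(x)>0$, and $\delta\in(0,1)$. Choose $\theta_a$ so that $\Delta_a=\Delta:=H^{-x/2}$. Given the means, $\kappa e_j(\kappa)$ is a standard Gaussian random walk with a bounded starting point. By the law of the iterated logarithm, with probability $1-o(1)$,
\begin{equation}\label{eq:lil}
|e_j(\kappa)|\le L^{1/4}/\sqrt\kappa\qquad\text{for all $j$ and all }\kappa_j\le\kappa\le2H .
\end{equation}
Let $T=\lceil H^{(1+x)/2}\rceil$ and $k=2(1-\delta)g(x)L/\Delta^2$. Then $k=o(T)$ and $\gamma^T\to1$. We claim that, on the event \eqref{eq:lil}, arm $a$ has precision greater than $k$ at time $T$.

Suppose not. Then some arm $j\ne a$ has been pulled at least $T/A$ times. At its last pull before time $T$, its index was at most
\[
\theta_j+H^{o(1)}/\sqrt T\le\theta_a+(1+o(1))\Delta .
\]
At that time arm $a$ had some precision $\kappa\le k$, and its index was at least $\theta_a+B_-(\kappa)-L^{1/4}/\sqrt\kappa$. There are two possibilities.
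\begin{itemize}
\item If $\kappa\le\Delta^{-2}$, then \eqref{eq:U2} gives $\kappa B_-(\kappa)^2\ge(1-x)L$. The index of arm $a$ was then at least $\theta_a+2\Delta$.
\item If $\Delta^{-2}<\kappa\le k$, then $(\log\kappa)/L\to x$. The lower profile shows that the index was at least $\theta_a+(1-o(1))\Delta/\sqrt{1-\delta}$.
\end{itemize}
Both contradict the choice of arm $j$, which proves the claim.

Letting $\delta\downarrow0$, we obtain $\liminf\Delta^2\E[T_a\mid\theta]/(2L)\ge g(x)$. This is trivially true when $g(x)=0$. Let $\phi_a$ be the prior density of $\theta_a$. The substitution $\Delta=H^{-x/2}$ gives
\[
\frac{\E[\Delta_a^+T_a]}{L^2}\ge\E\int_0^1\frac{\Delta^2\,\E[T_a\mid\theta]}{2L}\;\phi_a\Big(\max_{j\ne a}\theta_j-\Delta\Big)\,dx ,
\]
where the outer expectation is over $(\theta_j)_{j\ne a}$. Since $\E[\phi_a(\max_{j\ne a}\theta_j)]=p_a(0)$, Fatou's lemma and summation over $a$ prove~(a).

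\medskip\noindent\emph{Part (b).}
The index of arm $j$ is never below $\theta_j-D_j$, where
\[
D_j=\sup_{\kappa\ge\kappa_j}\big(-e_j(\kappa)-B_-(\kappa)\big)^+ .
\]
We first show that
\begin{equation}\label{eq:D}
H\,\E[D_j^2]=o(L^2).
\end{equation}
Reversing time in \eqref{eq:bm} gives $-e_j(\kappa)=W'(1/\kappa)$ for a Brownian motion $W'$. By the reflection principle, the precisions $\kappa>H$ contribute at most $1$ to $H\,\E[D_j^2]$.

Divide the remaining precisions into $O(L^2)$ blocks $[k_i,k_{i+1})$, where $k_i=(1+1/L)^i$. Put $z(\kappa)=\min\{\sqrt\kappa B_-(\kappa),2\sqrt L\}$, which still satisfies \eqref{eq:U}. In each nonempty block, let $\ell_i$ be a precision that minimizes $z(\kappa)$, and put $z_i=z(\ell_i)$. Throughout the block we have $B_-(\kappa)\ge z_i'/\sqrt{k_i}$, where $z_i'=z_i/\sqrt{1+1/L}$ satisfies $(z_i')^2\ge z_i^2-4$. By the reflection principle and \eqref{eq:U}, the block contributes at most
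\[
\frac{2H}{k_i}\int_0^\infty u^2\phi(z_i'+u)\,du\le C\,\frac H{\ell_i}\,\frac{e^{-z_i^2/2}}{(1+z_i)^3}\le C\Big(\frac1{\ell_i}+\frac1{\sqrt{1+z_i}}\Big).
\]
The $\ell_i$ are distinct integers not exceeding $H$, so $\sum_i1/\ell_i\le1+L$. By \eqref{eq:U2}, $z_i\to\infty$ uniformly over the blocks with $\ell_i\le He^{-\sqrt L}$. There are only $O(L^{3/2})$ other blocks. This proves \eqref{eq:D}.

Now fix $\delta\in(0,1/2)$. If arm $a$ is pulled at precision $\kappa$, then $\Delta_a\le\max_{j\ne a}D_j+e_a(\kappa)+B_+(\kappa)$. So at least one of the following holds:
\[
\text{(i) }\ \delta\Delta_a\le\max_{j\ne a}D_j,\qquad
\text{(ii) }\ \delta\Delta_a\le e_a(\kappa),\qquad
\text{(iii) }\ (1-2\delta)\Delta_a\le B_+(\kappa).
\]
Given the means and outcomes of the other arms, $\Delta_a$ has a bounded density. Pulls of type~(i) therefore contribute at most $CH\delta^{-2}\sum_j\E[D_j^2]=o(L^2)$ to $\E[\Delta_a^+T_a]$.

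Arm $a$ is pulled at most once at each precision $\kappa$, and not before time $\kappa-\kappa_a$. Given the mean and outcomes of arm $a$, the gap $\Delta_a$ again has a bounded density. Since $\E[e_a(\kappa)^2]=1/\kappa$, pulls of type~(ii) contribute at most $C\delta^{-2}\sum_\kappa\gamma^{\kappa-\kappa_a}/\kappa=O(L)$.

Pulls of type~(iii) contribute at most
\[
\sum_{\kappa\ge\kappa_a}\gamma^{\kappa-\kappa_a}\int_0^{B_+(\kappa)/(1-2\delta)}u\,p_a(u)\,du .
\]
Fix $\epsilon>0$. Since $B_+(\kappa)^2\le CL/\kappa$, the terms with $\kappa\notin[H^\epsilon,H^{1-\epsilon}]$ sum to at most $C\epsilon L^2+O(L)$. For the other terms $B_+(\kappa)\to0$ uniformly, and the upper profile bounds their sum by
\[
\frac{p_a(0)+o(1)}{(1-2\delta)^2}\sum_{H^\epsilon\le\kappa\le H^{1-\epsilon}}\frac L\kappa\Big(g\Big(\frac{\log\kappa}L\Big)+o(1)\Big)
\le\frac{p_a(0)L^2}{(1-2\delta)^2}\int_0^1g(x)\,dx+o(L^2).
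\]
Sum over $a$, and then let $\epsilon\downarrow0$ and $\delta\downarrow0$.
\end{proof}

\section{Notation table}\label{app:notation}

\begin{center}
\begin{tabular}{lll}\toprule
Symbol & Meaning & Defined in\\\midrule
$H,\ L$ & Effective horizon $1/(1-\gamma)$ and its logarithm & Sec.~\ref{sec:model}\\
$\kappa,\ \sigma$ & Posterior precision and standard deviation & Sec.~\ref{sec:model}\\
$X_t,\ Z_t$ & Change in posterior mean, net cost of $t$ pulls & \eqref{eq:bm}, \eqref{eq:Z}\\
$\beta,\ \beta_N$ & Gittins bonus and its version with horizon $N$ & Sec.~\ref{sec:model}\\
$K,\ n$ & Expansion order, number of inner samples & Sec.~\ref{sec:sbgia}\\
$m_k,\ \xi^{(k)}_t$ & Term $k$ of the estimator, sampling error & Sec.~\ref{sec:sbgia}\\
$f,\ \tilde f$ & Stopping value, mean of its estimator & Secs.~\ref{sec:model}, \ref{sec:sbgia}\\
$b,\ \alpha$ & Limit of $(\log n)/L$, floor of the lower profile & Ass.~\ref{ass}, \eqref{eq:alpha}\\
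$G,\ h_t,\ \Gamma$ & Hindsight gain, its conditional mean, minimum at time $N$ & \eqref{eq:G}\\
$x,\ y$ & Limits of $(\log\kappa)/L$ and $\kappa\lambda^2/(2L)$ & \eqref{eq:regime}\\
$g$ & Profile of a bonus rule & Def.~\ref{def:profile}\\
$\Delta_a,\ c_0$ & Gap of arm $a$, total density of the gaps at zero & Sec.~\ref{sec:regret}\\\bottomrule
\end{tabular}
\end{center}

\end{document}
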